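# The Waiting Time of Fair Sequential Selection Using Private Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker fills a position from a stream of applicants and sees their sensitive attributes only through an $\epsilon$-differentially private release. Khalili, Zhang and Abroshan showed that, with two groups, post-processing randomized response can attain perfect Equal Selection (ES). We determine how far this result extends to $k$ groups. Suppose that the groups' shares of the qualified applicants differ by a factor of at most $e^\Delta$, where $0<\Delta<\epsilon$. A randomizer designed for the population attains ES after at most $1+e^\Delta$ applicants in expectation. If one release must work for every such population, we show that the optimal waiting time is $\Theta(\sqrt k\,e^{kC})$, where $C>0$ is the least Shannon capacity in an explicit family of binary channels. The lower bound holds for a trusted curator, and a local randomizer attains it. Even when the populations of $M$ decision makers are announced in advance, the worst-case waiting time is $\Theta(M)$ until $M$ approaches $e^{kC}$. For approximate ES, we also obtain a gap between one and two rounds of local privacy that is exponential in the size of the data domain.

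## 1 Introduction

Automated tools now screen applicants for jobs, loans and admissions, and their decisions can disadvantage demographic groups. Correcting such a bias usually requires the applicants' group identities, which they may not wish to disclose. A common compromise is to release the sensitive attributes once under differential privacy and let each decision maker post-process the release. In classification, this approach has a sample cost polynomial in the number of groups and the inverse group sizes [1].

Khalili, Zhang and Abroshan [2] brought the approach to sequential selection, where applicants compete for a position. Their fairness notion, Equal Selection (ES), asks that a qualified member of each group be equally likely to get the position. For two groups, they showed that post-processing randomized response attains perfect ES if

$$\epsilon>\max_a\,-\ln\Pr\{R=1,A=a,Y=1\},$$

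where $R$ is a pre-trained classifier's output, $A$ is the group and $Y$ is the qualification state. Two features of this result matter here: the randomizer does not depend on the population, and the decision maker may wait indefinitely.

Sensitive attributes often take many values. For example, $d$ binary attributes define $k=2^d$ intersectional groups. With $k$ groups, the condition above would require $\epsilon>\ln k$. We ask whether a better release can do with a constant $\epsilon$, and how many applicants it then needs. We make four contributions.

1. We give one local randomizer that permits perfect ES in every population of imbalance at most $\Delta<\epsilon$, for every $k$. Its waiting time is $O(\sqrt k\,e^{kC})$. We prove that no $\epsilon$-private release, local or central, improves this by more than a constant factor (Theorems 1 and 2).

2. We show that polynomial waiting time is possible exactly when $\epsilon\ge\ln k-\ln\ln k-O(1)$ (Corollary 1). Randomized response needs $\epsilon=\ln k+O(1)$, so with polynomial waiting time its budget can be improved by only $\ln\ln k+O(1)$.

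3. We show that a release cannot be reused. If $M$ decision makers announce their populations in advance, splitting the applicants among them is optimal up to a constant factor in the worst case, even for exponentially large $M$. The result covers $(\epsilon,\delta)$-privacy (Theorem 4).

4. When the group sizes are unknown, approximate ES needs $e^{\Omega(k)}$ applicants with one round of local privacy, and $O(k^2\ln k)$ applicants with two (Theorem 5).

**Related work.** The closest work is [2]. It treats two groups, and it examines a time limit only experimentally. Khalili *et al.* [3] use the exponential mechanism for fair selection from a batch, and Mehrotra and Celis [4] select from a batch whose attributes carry a given noise. Ghoukasian and Asoodeh [5] optimize a local randomizer for a multi-valued attribute to reduce the unfairness of a given dataset. Azize *et al.* [6] show that binary reports suffice for locally private optimal stopping. In [5, 6] the randomizer is designed for the instance, and our results measure the cost of giving up that freedom. We know of no earlier lower bound on the waiting time for a release shared across populations.

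Selection behaves differently from statistical tasks. One central release can answer exponentially many counting queries [7], whereas the cost in Theorem 4 is linear in the number of tasks. Exponential gaps between non-interactive and interactive local privacy are known for learning [8, 9, 10], but they are exponential in the dimension or inverse margin. A statistical task cannot have a gap exponential in the domain size $k$: one round with $\mathrm{poly}(k,n)$ users learns the distribution well enough to simulate $n$ users. This simulation is unavailable when the output must be one of the users.

Our proofs borrow several tools. The randomizer is the unary encoding of RAPPOR [11, 12], and the reduction of private reports to subsets follows Kairouz *et al.* [13]. Rejection sampling of local randomizers appears in [14]. The factor $\sqrt k$ comes from estimates in the style of Bahadur and Rao [15], and the counting is related to that for random access codes [16]. Theorem 3 combines Paninski's pairing [17] with the selection bias argument of Russo and Zou [18]. Theorem 4 uses the random coding argument for list decoding [19].

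Section 2 sets up the model. Section 3 treats a release that must serve all populations, and Section 4 treats releases that can adapt to them. Section 5 gives a numerical example. All proofs are in the appendix.

## 2 Model

Applicant $i\in\{1,2,\ldots\}$ has observable features $X_i$, a sensitive attribute $A_i\in[k]=\{1,\ldots,k\}$ with $k\ge2$, and a hidden qualification state $Y_i\in\{0,1\}$. The tuples are i.i.d., and we call their distribution the *population*. Let $u_a=\Pr\{A=a,Y=1\}>0$. The *imbalance* of the population is $\ln(\max_a u_a/\min_a u_a)$.

**Private release.** A release $Z$ is the output of a randomized mechanism applied to $(A_1,A_2,\ldots)$. It is *$(\epsilon,\delta)$-private* if

$$\Pr\{Z\in F\mid \mathbf a\}\le e^\epsilon\Pr\{Z\in F\mid \mathbf a'\}+\delta$$

for every event $F$ and all attribute sequences $\mathbf a,\mathbf a'$ that differ in one entry. We say *$\epsilon$-private* when $\delta=0$.

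A release is *local* if it consists of public randomness $Z_0$ and reports $Z_1,Z_2,\ldots$. Here $Z_i$ is produced from $(A_i,Z_0)$ with independent coins, by a randomizer that is private for each value of $Z_0$. Thus a local release uses one round.

**Selection procedure.** A selection rule outputs the index $I$ of an applicant as a randomized function of $Z$ and all the features. The rule may depend on the population. Its *waiting time* is $\mathbb E I$. Our lower bounds therefore allow recall and lookahead, and they also bound the size of a fixed applicant pool.

The rules in our one-round upper bounds are *stationary*, as in [2]. Each applicant is accepted with a probability depending on their own features and report, and the first accepted applicant is selected. Suppose the acceptance probability given $(X,A,Y)$ is $f(X,A)$. Summing a geometric series gives

$$\mathbb E I=\frac1{\mathbb E f(X,A)},\qquad \Pr\{(X_I,A_I,Y_I)\in F\}=\frac{\mathbb E[f(X,A)\mathbf 1\{(X,A,Y)\in F\}]}{\mathbb E f(X,A)}. \tag{1}$$

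**Fairness metric.** Let $\sigma_a=\Pr\{A_I=a,\,Y_I=1\}$.

**Definition 1 (Equal Selection).** A rule satisfies $\eta$-ES if $\sigma_a\le e^\eta\sigma_b$ for all $a,b\in[k]$.

The case $\eta=0$ is perfect ES, the notion of [2]. We use a multiplicative tolerance because the $\sigma_a$ average at most $1/k$.

**Definition 2.** Fix $0<\Delta<\epsilon$ and $\eta\ge0$. A population is *admissible* if its imbalance is at most $\Delta+\eta$.

Thus $\Delta$ is the amount of imbalance that the rule must remove. We write $L=e^\epsilon$ and $\rho=e^\Delta$. Unless stated otherwise, $c$ and $K$ are positive constants that depend only on $(\epsilon,\Delta)$ and may change from line to line.

**Tailored randomizer.** For an admissible population, define

$$w_a=\min\{\rho,\ u_{\max}/u_a\}\in[1,\rho]. \tag{2}$$

Then $e^{-\eta}u_{\max}\le w_au_a\le u_{\max}$. By (1), accepting group $a$ with probability proportional to $w_a$ gives $\eta$-ES.

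In particular, let each applicant report a bit that equals 1 with probability $w_A/(1+\rho)$, and accept the first 1. This release is $\Delta$-private and has waiting time at most $1+\rho$. Each admissible population is therefore easy on its own.

## 3 Fair Selection Using One Release for All Populations

### 3.1 Fair selection using a fixed local randomizer

The direct extension of [2] is $k$-ary randomized response. It reports the true group with probability $L/(L+k-1)$ and each other group with probability $1/(L+k-1)$.

**Lemma 1.** Let $\eta=0$. Randomized response permits perfect ES in every admissible population if and only if $L\ge1+(k-1)(\rho-1)$.

For fixed $\epsilon$ and large $k$, randomized response thus fails however long the decision maker waits. To describe a randomizer that succeeds, let $h$ be the binary entropy in nats. For $x=(x_0,x_1)\in[0,1]^2$ and $t\in[0,1]$, put

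$$\ell(y)=1+(L-1)y,\qquad g(x)=\ell(x_1)-\rho\,\ell(x_0),$$

$$J_t(x)=h\big((1-t)x_0+tx_1\big)-(1-t)h(x_0)-t\,h(x_1).$$

Then $\max_tJ_t(x)$ is the capacity of the binary channel that outputs 1 with probability $x_j$ on input $j$. Define

$$C=\min_{x:\,g(x)=0}\ \max_{t}\,J_t(x),\qquad B_k=\sqrt k\,e^{kC}. \tag{3}$$

Let $D(\cdot\|\cdot)$ denote the binary relative entropy.

**Lemma 2.** There exist $0<x_0^*<s^*<x_1^*<1$, $t^*\in(0,1)$ and $\lambda>0$ such that:

- (a) $g(x^*)=0$ and $D(x_0^*\|s^*)=D(x_1^*\|s^*)=C$.
- (b) $J_{t^*}(x)\ge C+\lambda g(x)$ on $[0,1]^2$, with equality only at $x^*$.

Moreover, $\kappa/4\le C\le2\kappa$, where $\kappa=\sinh^2(\Delta/2)/\sinh^2(\epsilon/2)$.

For $s\in(0,1)$, let $\mu_s$ be the law of a subset of $[k]$ that contains each element independently with probability $s$. The unary encoding $Q_s$ reports a set $S\subseteq[k]$ with probability

$$Q_s(S\mid a)=\mu_s(S)\,\frac{\ell(\mathbf 1\{a\in S\})}{\ell(s)}. \tag{4}$$

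In words, the true group is listed with probability $Ls/\ell(s)$ and each other group with probability $s$. This randomizer is $\epsilon$-private.

**Theorem 1.** Suppose the applicants use $Q_{s^*}$. There is a number $\tau\ge c/B_k$ with the following property. For every $[0,1]$-valued $f$ satisfying $f(\cdot,a)\le\rho f(\cdot,b)$ for all $a,b$, some stationary rule has acceptance probability exactly $\tau f(X,A)$. In particular, every admissible population has an $\eta$-ES rule with waiting time at most $KB_k$.

By (1), the selected applicant has exactly the same law as when $f$ is applied to the true attributes. For these rules, the fixed randomizer costs nothing in fairness or in accuracy $\Pr\{Y_I=1\}$. Its whole cost is time.

### 3.2 Lower bounds for arbitrary releases

The next theorem shows that this cost is unavoidable.

**Theorem 2.** For every $\epsilon$-private release, there is an admissible population in which every $\eta$-ES rule has waiting time at least $cB_k$. The attribute $A$ is uniform in this population.

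The optimal waiting time is therefore $\Theta(\sqrt k\,e^{kC})$. In Theorem 2, the curator may see all the true attributes and know their distribution. It lacks only the groups' qualification rates, which vary from one job to another.

The following bound has explicit constants and holds for all $\epsilon,\Delta>0$. Its second part covers a weaker privacy requirement, which is met by applying the randomized response of [2] separately to each of $d$ binary attributes.

**Theorem 3.** Let $k$ be even.

(a) For every $\epsilon$-private release, there is an admissible population in which every $\eta$-ES rule satisfies

$$\ln\mathbb E I\ \ge\ \frac{k\tanh^2(\Delta/2)}{4\sinh^2(\epsilon/2)}-1.$$

(b) Let $A\in\{0,1\}^d$, and require $\epsilon$-privacy only for a change in one bit of one applicant. Then the same statement holds with

$$\ln\mathbb E I\ \ge\ \tfrac12\tanh^2(\Delta/2)\,(1+e^{-\epsilon})^d-1.$$

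By (b), the waiting time is doubly exponential in $d$ for every constant per-attribute budget. The proof only compares one half of the groups with the other half. Hence Theorem 3 also applies to the two-group ES of [2], when the protected class is a union of categories chosen after the release.

**Corollary 1.** Fix $\Delta$ and $\eta$, and let $\epsilon>\Delta$ vary with the even integer $k$. An $\epsilon$-private release permitting $\eta$-ES in every admissible population with waiting time $k^{O(1)}$ exists if and only if $e^\epsilon=\Omega(k/\ln k)$.

## 4 Fair Selection Using Releases That Adapt to the Population

### 4.1 Fair selection with announced populations

Suppose $M$ decision makers announce their admissible populations before the release is designed. Each then needs an $\eta$-ES rule. Take the infimum, over $(\epsilon,\delta)$-private releases and such rules, of the largest of the $M$ waiting times. Let $W(k,M,\delta)$ be the supremum of this quantity over all lists of populations.

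There are three simple strategies. One can assign each applicant to a random decision maker's tailored randomizer, reveal each attribute with probability $\delta$, or use $Q_{s^*}$. The best of the three is essentially optimal.

**Theorem 4.** For every $C'\in(0,C)$ there is $c'=c'(\epsilon,\Delta,C')>0$ such that, for all $k$, $M$ and $\delta\in[0,1]$,

$$c'\min\{M,\ 1/\delta,\ e^{kC'}\}\ \le\ W(k,M,\delta)\ \le\ K\min\{M,\ 1/\delta,\ B_k\}.$$

In particular, $W(k,M,\delta)=\Theta(M)$ whenever $M\le\min\{1/\delta,\,e^{kC'}\}$.

### 4.2 Fair selection with two rounds of reports

Call a population *plain* if there are no features and everyone is qualified. Its imbalance comes only from the group sizes, which can be learned from private reports.

**Theorem 5.**

(a) For every $\epsilon$-private local release, there is a plain admissible population in which every $\eta$-ES rule has waiting time at least $cB_k$.

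(b) Let $\eta>0$ and $\Delta+\eta\le\epsilon$. There is a two-round protocol that attains $\eta$-ES in every plain admissible population using $O_{\epsilon,\eta}(k^2\ln k)$ applicants. Each applicant sends one $\epsilon$-private report, and the protocol is not told the population.

Part (a) holds even though the selection rule knows the group sizes exactly. The knowledge is needed when the reports are generated.

## 5 Numerical Example

Let $\epsilon=1$, and require perfect ES when the groups' shares of the qualified applicants differ by at most a factor of two. Table 1 evaluates Theorem 3(a) and Lemma 1. At this privacy level, randomized response already fails for $k=3$. With eight binary attributes, every shared release has a population for which the waiting time exceeds the number of people alive.

**Table 1:** Tailored randomizer and shared release, for $\Delta=\ln2$ and $\eta=0$.

| $k$ | Waiting time, tailored | Worst-case waiting time, any shared release | $\epsilon$ needed by randomized response |
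|---|---|---|---|
| 64 | $\le3$ | $\ge250$ | 4.16 |
| 128 | $\le3$ | $\ge1.7\times10^{5}$ | 4.85 |
| 256 | $\le3$ | $\ge8.6\times10^{10}$ | 5.55 |

**Limitation and Negative Societal Impact:** 1) The lower bounds are worst-case and use populations without features. Features that reveal the group, or structure in the imbalance, can shorten the wait. 2) Theorem 4 leaves a gap of $e^{o(k)}$ once $\min\{M,1/\delta\}$ reaches $e^{kC-o(k)}$. 3) The results should not be read as a reason to collect true attributes, since one private bit designed for the task suffices.

## A Appendix

### A.1 On the exponent $C$

**Proof of Lemma 2.** The set $\Gamma=\{x\in[0,1]^2:g(x)=0\}$ is the segment with endpoints

$$\Big(0,\frac{\rho-1}{L-1}\Big)\quad\text{and}\quad\Big(\frac{L/\rho-1}{L-1},1\Big),$$

and $x_0<x_1$ on it. The mutual information $J_t(x)$ is continuous, concave in $t$ and convex in $x$. By the minimax theorem, it has a saddle point $(t^*,x^*)\in[0,1]\times\Gamma$ with value $C$. Since $x_0^*<x_1^*$, we have $C>0$, and hence $t^*\in(0,1)$.

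At each endpoint of $\Gamma$, exactly one coordinate lies in $\{0,1\}$. The derivative of $J_{t^*}$ into the segment is therefore $-\infty$ there. Hence $x^*\in(0,1)^2$.

Put $s^*=(1-t^*)x_0^*+t^*x_1^*$. At the saddle point,

$$0=\partial_tJ=D(x_1^*\|s^*)-D(x_0^*\|s^*),\qquad C=(1-t^*)D(x_0^*\|s^*)+t^*D(x_1^*\|s^*).$$

This proves (a).

Since $x^*$ minimizes $J_{t^*}$ on $\Gamma$, we have $\nabla J_{t^*}(x^*)=\lambda\nabla g$ for some $\lambda$. The $x_1$-component gives $\lambda(L-1)=t^*(h'(s^*)-h'(x_1^*))>0$. Convexity now gives the inequality in (b).

For strictness, let $v(y)=y(1-y)$. The Hessian form of $J_{t^*}$ at $x^*$ is

$$\frac{(1-t^*)z_0^2}{v(x_0^*)}+\frac{t^*z_1^2}{v(x_1^*)}-\frac{((1-t^*)z_0+t^*z_1)^2}{v(s^*)}.$$

It is positive definite, by Cauchy–Schwarz and the inequality $(1-t^*)v(x_0^*)+t^*v(x_1^*)<v(s^*)$. So $x^*$ is the only minimizer of the convex function $J_{t^*}-\lambda g$.

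To estimate $C$, take $x\in\Gamma$. Write $x_j=\sin^2(\varphi_j/2)$ with $\varphi_j\in[0,\pi]$, and put $\theta=(\varphi_1-\varphi_0)/2$. The equation $g(x)=0$ reads

$$\rho\cos\varphi_0-\cos\varphi_1=\frac{(\rho-1)(L+1)}{L-1}.$$

Substituting this in $|\rho e^{i\varphi_0}-e^{i\varphi_1}|^2=(\rho-1)^2+4\rho\sin^2\theta$ gives

$$\sin^2\theta=\kappa+\frac{(\rho\sin\varphi_0-\sin\varphi_1)^2}{4\rho}.$$

The expression being squared changes sign along $\Gamma$, so $\min_\Gamma\sin^2\theta=\kappa$.

Let $p,q$ be the Bernoulli laws with means $x_0,x_1$, and let $\chi=\frac12\sum_y(p_y-q_y)^2/(p_y+q_y)$. Pinsker's inequality, applied to the posterior of the channel input, gives $J_{1/2}(x)\ge\chi/2$. Bounding relative entropy by $\chi^2$-divergence gives

$$\max_tJ_t(x)\le\max_jD\big(x_j\,\big\|\,\tfrac{x_0+x_1}2\big)\le\chi.$$

Finally, $\sum_y(\sqrt{p_y}-\sqrt{q_y})^2=2(1-\cos\theta)$, so

$$\tfrac12\sin^2\theta\le1-\cos\theta\le\chi\le2(1-\cos\theta)\le2\sin^2\theta.$$

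Minimizing over $\Gamma$ gives $\kappa/4\le C\le2\kappa$. ∎

### A.2 Deriving the ES constraint in terms of posteriors

For $S\subseteq[k]$ and a nonempty proper subset $T\subset[k]$, write

$$x(S,T)=\Big(\frac{|S\setminus T|}{k-|T|},\ \frac{|S\cap T|}{|T|}\Big),\qquad V(S,T)=k\lambda\,g(x(S,T)).$$

**Hard populations.** The population $P_T$ has no features and a uniform attribute. Its qualification rates are

$$q_a=\Pr\{Y=1\mid A=a\}=\begin{cases}e^{-\eta}/\rho,&a\in T,\\ 1,&a\notin T.\end{cases}$$

It is admissible. The joint law of the attributes and $Z$ does not depend on $T$, and neither does the posterior $\pi_i(a)=\Pr\{A_i=a\mid Z\}$.

Averaging the privacy inequality over the other applicants' attributes gives

$$\Pr\{Z\in F,A_i=a\}\le L\Pr\{Z\in F,A_i=b\}+\delta/k.$$

Taking $F=\{\pi_i(a)>L\pi_i(b)\}$, we obtain

$$\mathbb E\big(\pi_i(a)-L\pi_i(b)\big)_+\le\delta/k. \tag{5}$$

Under $P_T$, every rule has $\sigma_a=q_a\,\mathbb E\pi_I(a)$. Define the linear functional

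$$G_T(v)=\frac k{|T|}\sum_{a\in T}v(a)-\frac{\rho k}{k-|T|}\sum_{a\notin T}v(a).$$

Under $\eta$-ES, the average of $\sigma_a$ over $T$ is at least $e^{-\eta}$ times its average outside $T$. Equivalently,

$$\mathbb E\,G_T(\pi_I)\ge0. \tag{6}$$

**Rounding to a set.** A vector $v$ with entries in $[\omega/k,L\omega/k]$ can be written as $v(a)=\omega\ell(\xi_a)/k$ with $\xi\in[0,1]^k$. Its *rounding* is $S=\{a:\xi_a\ge U\}$, where $U$ is uniform on $[0,1]$ and independent of everything else. Since $\ell$ is affine,

$$G_T(v)=\omega\,\mathbb E_U\,g(x(S,T)). \tag{7}$$

The next lemma says that a fixed set is useful for very few populations.

**Lemma 3.** Let $k$ be sufficiently large, and let $T$ be a uniform subset of size $m=\lfloor t^*k\rfloor$. For every $S\subseteq[k]$ and every real $y$,

$$\Pr\{V(S,T)\ge y\}\le Ke^{-y}/B_k.$$

**Proof.** Fix a possible value $j$ of $|S\cap T|$. Let $x$ and $V_j$ be the corresponding values of $x(S,T)$ and $V(S,T)$. The probability of this value is

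$$p_j=\binom mj\binom{k-m}{|S|-j}\Big/\binom k{|S|}.$$

Fix a closed neighborhood $N\subset(0,1)^2$ of $x^*$. If $x\in N$, Stirling's formula gives

$$p_j\le Kk^{-1/2}e^{-kJ_{m/k}(x)}.$$

For every $x$, the bounds $e^{nh(i/n)}/(n+1)\le\binom ni\le e^{nh(i/n)}$ give

$$p_j\le(k+1)e^{-kJ_{m/k}(x)}.$$

The map $t\mapsto J_t(x)$ is concave on $[0,1]$ with values in $[0,\ln2]$. It is therefore Lipschitz near $t^*$, uniformly in $x$. So replacing $m/k$ by $t^*$ costs only a constant factor in both bounds.

By Lemma 2(b), $kJ_{t^*}(x)\ge kC+V_j$. By compactness, this improves to $kJ_{t^*}(x)\ge kC+V_j+ck$ outside $N$. In both cases, $p_j\le Ke^{-V_j}/B_k$.

Finally, $V_{j+1}-V_j\ge\lambda(L-1)$. Summing a geometric series over the $j$ with $V_j\ge y$ proves the lemma. ∎

### A.3 Proofs

**Proof of Lemma 1.** Suppose $L\ge1+(k-1)(\rho-1)$. With $w$ from (2), put

$$\beta_a=w_a-\frac{\sum_bw_b}{L+k-1}.$$

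This is nonnegative, since $\sum_bw_b\le(1+(k-1)\rho)w_a\le(L+k-1)w_a$. Accept report $a$ with probability proportional to $\beta_a$. Group $a$ is then accepted with probability proportional to $\sum_b\beta_b+(L-1)\beta_a=(L-1)w_a$, which gives perfect ES.

Conversely, take $P_T$ with $T=[k]\setminus\{1\}$. Perfect ES requires $\Pr\{A_I=1\}=1/(1+(k-1)\rho)$. Under randomized response, $\pi_i(1)\ge1/(L+k-1)$ always. Comparing the two gives the stated condition. ∎

**Proof of Theorem 1.** Write $\mu=\mu_{s^*}$. For a nonempty proper subset $T$, let $E_T=\{S:g(x(S,T))\ge0\}$.

*Step 1: $\mu(E_T)\ge c/B_k$, uniformly in $T$.* Since $T\in E_T$, bounded values of $k$ can be absorbed in $c$. Assume that $k$ is large. Put $m_1=|T|$, $m_0=k-m_1$, and

$$U_1=|S\cap T|-m_1x_1^*,\qquad U_0=m_0x_0^*-|S\setminus T|.$$

Because $g(x^*)=0$, we have $E_T=\{U_1/m_1+\rho U_0/m_0\ge0\}$.

Let $\nu$ be the product law that includes each element of $T$ with probability $x_1^*$ and each other element with probability $x_0^*$. By Lemma 2(a),

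$$\ln\frac{\nu(S)}{\mu(S)}=kC+\alpha_0U_0+\alpha_1U_1,\qquad \alpha_j=\Big|\ln\frac{x_j^*(1-s^*)}{s^*(1-x_j^*)}\Big|.$$

Choose $j$ with $m_j\ge k/2$, and let $j'=1-j$. Then $E_T=\{U_{j'}+rU_j\ge0\}$ for some $0<r\le\rho\,m_{j'}/m_j$. Put $\underline x=\min\{x_0^*,1-x_1^*\}$. Let $F\subseteq E_T$ be the event on which

$$|U_j|\le(\underline x/\rho)\sqrt{m_j},\qquad(\alpha_j-r\alpha_{j'})U_j\le0,\qquad0\le U_{j'}+rU_j<1.$$

On $F$ we have $\alpha_0U_0+\alpha_1U_1\le\alpha_{j'}$. Hence $\mu(F)\ge ce^{-kC}\nu(F)$.

Under $\nu$, the variables $U_0$ and $U_1$ are independent centered binomials. The second condition in $F$ at most prescribes the sign of $U_j$. By the central limit theorem, the first two conditions hold with probability at least $c$.

Fix a value of $U_j$ that satisfies them. Then $|rU_j|\le\underline x\sqrt{m_{j'}}$. The values of $U_{j'}$ run in unit steps from at most $-\underline x\,m_{j'}$ to at least $\underline x\,m_{j'}$. So one of them satisfies the third condition, and its absolute value is at most $2\sqrt{m_{j'}}$.

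That value has probability at least $c/\sqrt{m_{j'}}$. This follows from the de Moivre–Laplace theorem when $m_{j'}$ is large, and from positivity when $m_{j'}$ is bounded. Hence $\nu(F)\ge c/\sqrt k$, which completes Step 1.

*Step 2: exact acceptance probabilities.* Let $\tau=\min_T\mu(E_T)/L$. By symmetry, $Q_{s^*}(E_T\mid a)$ takes one value $p_1$ on $T$ and one value $p_0$ outside $T$. Averaging (4) over each of these two sets gives

$$p_j=\mathbb E_\mu\big[\mathbf 1_{E_T}\,\ell(x_j(S,T))\big]/\ell(s^*).$$

Therefore $p_1\ge\rho p_0$ and $p_0\ge\tau$. Set

$$\beta_1=\frac{\tau(\rho-1)}{p_1-p_0}\le\frac\tau{p_0},\qquad\beta_0=\tau-\beta_1p_0\ge0.$$

Then $\beta_0+\beta_1\le\tau/p_0\le1$. Accept report $S$ with probability $\beta_0+\beta_1\mathbf 1_{E_T}(S)$. Group $a$ is then accepted with probability $\tau(1+(\rho-1)\mathbf 1\{a\in T\})$. For $T=\emptyset$ and $T=[k]$, constant rules do the same, since $\tau\rho\le1$.

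Given $w\in[1,\rho]^k$, draw $U'$ uniformly from $[1,\rho]$, afresh for each applicant, and use the rule for $T=\{a:w_a\ge U'\}$. Group $a$ is now accepted with probability $\tau w_a$.

Given $f$, put $f_{\min}(X)=\min_bf(X,b)$, and reject if $f_{\min}(X)=0$. Otherwise use $w_a=f(X,a)/f_{\min}(X)$, and confirm an acceptance with probability $f_{\min}(X)$. The acceptance probability is $\tau f(X,A)$.

For the last claim, use the weights (2). By (1), the waiting time is at most $1/\tau$. ∎

**Proof of Theorem 2.** Since $\mathbb EI\ge1$, we may assume that $k$ is large. Suppose that each $P_T$ with $|T|=m$ has an $\eta$-ES rule with finite waiting time, as otherwise there is nothing to prove. Choose any such rules. Draw $T$ uniformly, independently of $Z$, and run its rule. It suffices to show that the average waiting time $W=\mathbb EI$ is at least $cB_k$.

By (5) with $\delta=0$, the entries of $\pi_i$ lie in $[\omega_i/k,L\omega_i/k]$ almost surely, where $\omega_i=k\min_a\pi_i(a)$. Let $S_i$ be the rounding of $\pi_i$, and put $V_i=V(S_i,T)$. The set $S_i$ is independent of $T$. From (6), (7) and Lemma 3,

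$$\omega_i\in[1/L,1],\qquad\mathbb E[\omega_IV_I]\ge0,\qquad\Pr\{V_i\ge y\}\le Ke^{-y}/B_k\quad\text{for all }i,y. \tag{8}$$

The rest of the proof uses only (8).

We have $\omega_IV_I\le(V_I+1)_+-1/L$. Also, for every $\theta>0$,

$$(V_I+1)_+\le\theta I+\sum_{i\ge1}(V_i+1-\theta i)_+.$$

Integrating the tail bound gives $\mathbb E(V_i+1-\theta i)_+\le eKe^{-\theta i}/B_k$. Taking expectations above, we obtain

$$\frac1L\le\theta W+\frac{eK}{\theta B_k}.$$

The choice $\theta=1/(2LW)$ yields $W\ge B_k/(4eKL^2)$. ∎

**Proof of Theorem 3.** Split $[k]$ into pairs. Let $T$ contain one element of each pair, chosen uniformly and independently. As before, choose an $\eta$-ES rule for each $P_T$, and let $W<\infty$ be the average waiting time.

Put $H_i=\sum_{a\in T}\pi_i(a)-\sum_{a\notin T}\pi_i(a)$. Then $G_T(\pi_i)=(\rho+1)H_i-(\rho-1)$, so (6) gives $\mathbb EH_I\ge\tanh(\Delta/2)$.

Suppose that, almost surely for every $i$,

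$$\sum_{\text{pairs }\{a,b\}}(\pi_i(a)-\pi_i(b))^2\le v. \tag{9}$$

Given $Z$, the variable $H_i$ is a sum with independent random signs. Hence $\mathbb Ee^{zH_i}\le e^{z^2v/2}$ for $z>0$.

Let $\gamma_i=W^{-1}(1-1/W)^{i-1}$. These weights sum to 1 and satisfy $\mathbb E\ln(1/\gamma_I)\le\ln W+1$. Pointwise,

$$zH_I\le\ln\sum_i\gamma_ie^{zH_i}+\ln(1/\gamma_I).$$

Jensen's inequality gives $z\tanh(\Delta/2)\le z^2v/2+\ln W+1$. Optimizing over $z$,

$$\ln W\ge\frac{\tanh^2(\Delta/2)}{2v}-1.$$

It remains to find $v$ in each case.

(a) Let $\pi_*=\min_a\pi_i(a)$. Summing $(\pi_i(a)-\pi_*)(L\pi_*-\pi_i(a))\ge0$ over $a$ gives

$$\sum_a\pi_i(a)^2\le(L+1)\pi_*-kL\pi_*^2\le\frac{(L+1)^2}{4Lk}.$$

The left side of (9) is at most $2\sum_a(\pi_i(a)-1/k)^2$. We may therefore take $v=(L-1)^2/(2Lk)=2\sinh^2(\epsilon/2)/k$.

(b) Inequality (5), with $\delta=0$, holds when $a$ and $b$ differ in one bit. Hence $\pi_i(b)\ge L^{-\mathrm{dist}(a,b)}\pi_i(a)$ for all $a,b$, where dist is the Hamming distance. Summing over $b$ gives $\max_a\pi_i(a)\le(1+1/L)^{-d}$. The left side of (9) is at most $\sum_a\pi_i(a)^2\le\max_a\pi_i(a)$. We may therefore take $v=(1+1/L)^{-d}$. ∎

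**Proof of Corollary 1.** Necessity follows from Theorem 3(a), since $4\sinh^2(\epsilon/2)\le L$.

For sufficiency, let $k$ be large and decrease $\epsilon$ so that $L=\Theta(k/\ln k)$. Use $Q_s$ with $s=(\rho-1)/(L-1)=\Theta(\ln k/k)$. The event $E_T$ contains every $S\subseteq T$ with $|S|\ge s|T|$.

Greenberg and Mohri [20] show that $\Pr\{\mathrm{Bin}(n,s)\ge ns\}>1/4$ when $ns>1$. When $0<ns\le1$, this probability is at least $s$. Hence

$$\mu_s(E_T)\ge(1-s)^k\min\{s,1/4\}=k^{-O(1)}.$$

Step 2 of the proof of Theorem 1 is valid for every $s$, and it gives $\tau\ge k^{-O(1)}$. ∎

**Proof of Theorem 4.** *Upper bounds.* Let each applicant draw a uniform $j\in[M]$ and report $j$ together with the bit tailored to population $j$. Decision maker $j$ accepts the first report $(j,1)$, and waits at most $M(1+\rho)$.

Alternatively, reveal each attribute with probability $\delta$. This is $(0,\delta)$-private. Accepting a revealed $a$ with probability $w_a/\rho$ gives waiting time at most $\rho/\delta$. The third bound is Theorem 1.

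*Step 1 of the lower bound: the list.* Constants may now depend on $C'$, and we may assume that $k$ is large. Put

$$\zeta=(C-C')/4,\qquad M'=\min\{M,\lfloor e^{kC'}\rfloor\},\qquad\Lambda=\lceil1/\zeta\rceil.$$

Say that $S$ *serves* $T$ if $V(S,T)\ge-2\zeta k$. Draw $T_1,\ldots,T_{M'}$ independently and uniformly among the sets of size $m$.

By Lemma 3, a fixed $S$ serves each of them with a probability $p$ satisfying $M'p\le Ke^{-2\zeta k}\le e^{-\zeta k}$. The probability that some $S$ serves $\Lambda$ of them is at most $2^ke^{-\zeta\Lambda k}<1$. So we can fix a list in which every $S$ serves fewer than $\Lambda$ entries.

Announce the populations $P_{T_j}$, with repetitions if $M'<M$. Fix an $(\epsilon,\delta)$-private release and $\eta$-ES rules for them. Draw $T$ uniformly from the $M'$ entries, independently of $Z$, and let $W<\infty$ be the average waiting time.

*Step 2: clipping the posteriors.* Let $\gamma\in(0,1/2]$ be a constant, chosen below. Define

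$$\Phi_i=\frac1k\sum_{a,b}\big(\pi_i(a)-L\pi_i(b)\big)_+.$$

By (5), $\mathbb E\Phi_i\le\delta$.

Let $\omega_i/k$ be the $\lceil\gamma k\rceil$-th smallest entry of $\pi_i$. At least half of the entries are that large, so $\omega_i\le2$. Let $\tilde\pi_i$ be obtained by clipping the entries of $\pi_i$ to $[\omega_i/k,L\omega_i/k]$, and let $S_i$ be its rounding.

Fewer than $\gamma k$ entries are raised, by a total of at most $2\gamma$. At least $\gamma k$ entries are at most $\omega_i/k$, so the total amount removed is at most $\Phi_i/\gamma$. In particular, $1\le L\omega_i+\Phi_i/\gamma$. Consequently,

$$\Phi_i\le\gamma^2\quad\Longrightarrow\quad\|\pi_i-\tilde\pi_i\|_1\le3\gamma\quad\text{and}\quad\omega_i\ge\frac1{2L}. \tag{10}$$

*Step 3: the selected applicant is often exceptional.* Call applicant $i$ *exceptional* if $\Phi_i>\gamma^2$ or $S_i$ serves $T$. Since $S_i$ is independent of $T$, each fixed $i$ is exceptional with probability at most $\delta/\gamma^2+\Lambda/M'$.

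By (6) and (7), the variable

$$H=G_T(\pi_I-\tilde\pi_I)+\omega_I\,g(x(S_I,T))$$

has nonnegative mean. Since $m/k$ is bounded away from 0 and 1, we have $|G_T(v)|\le K_1\|v\|_1$ and $H\le K_2$, for constants that do not depend on $\gamma$.

If $I$ is not exceptional, (10) gives $H\le3\gamma K_1-\zeta/(L\lambda)$. Choose $\gamma$ so that this is at most $-\zeta/(2L\lambda)$. Then $\mathbb EH\ge0$ forces $I$ to be exceptional with probability at least a constant $c_1>0$.

Markov's inequality gives $\Pr\{I>2W/c_1\}\le c_1/2$. A union bound over $i\le2W/c_1$ now yields

$$\frac{c_1}2\le\frac{2W}{c_1}\Big(\frac\delta{\gamma^2}+\frac\Lambda{M'}\Big).$$

Since $M'\ge\frac12\min\{M,e^{kC'}\}$, the lower bound follows. ∎

**Proof of Theorem 5.** (a) Let $k$ be large and let $T$ be uniform of size $m$. Use the plain population with group probabilities $p_a$ proportional to $q_a$, which is admissible.

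By local privacy, the likelihood vector of $Z_i$ given $Z_0$ is proportional to $(\ell(\xi_{i,a}))_a$. Here $\xi_i\in[0,1]^k$ is a function of $(Z_0,Z_i)$ that does not involve $T$. The pairs $(A_i,Z_i)$ are independent given $(Z_0,T)$, so

$$\Pr\{A_i=a\mid Z,T\}=p_a\,\omega_i\,\ell(\xi_{i,a}),\qquad\omega_i=\frac1{\sum_bp_b\,\ell(\xi_{i,b})}\in[1/L,1].$$

Let $S_i=\{a:\xi_{i,a}\ge U\}$ and $V_i=V(S_i,T)$. Comparing the averages of $\sigma_a$ inside and outside $T$, as in (6) and (7), gives $\mathbb E[\omega_IV_I]\ge0$.

Given $T$, the law of $(Z_0,Z_i)$ is at most $L$ times its law when $A_i=1$. The latter law does not depend on $T$. Lemma 3 therefore gives $\Pr\{V_i\ge y\}\le LKe^{-y}/B_k$. Thus (8) holds with $LK$ in place of $K$, and the proof of Theorem 2 applies.

(b) Here $1/(Lk)\le p_a\le L/k$. Let $\beta>0$ be a small constant.

In the first round, the applicants use $Q_{1/2}$, for which

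$$\Pr\{a\in S\}=\frac12+p_a\,\frac{L-1}{2(L+1)}.$$

By Hoeffding's inequality and a union bound, $O_{\epsilon,\beta}(k^2\ln k)$ reports give estimates satisfying $e^{-\beta}\le\hat p_a/p_a\le e^\beta$ for all $a$, with probability at least $1-\beta$.

Let $w_a$ be $\hat p_{\max}/\hat p_a$ clipped to $[1,L]$. If some estimate is not positive, take $w\equiv1$. Since $p_{\max}/p_a\in[1,L]$, accurate estimates give $e^{-2\beta}\le w_ap_a/p_{\max}\le e^{2\beta}$.

In the second round, $\lceil(1+L)\ln(1/\beta)\rceil$ new applicants each report a bit that equals 1 with probability $w_A/(1+L)$. This report is $\epsilon$-private. Select the first who reports 1, or the first of this round if nobody does.

With probability at least $1-2\beta$, the estimates are accurate and somebody reports 1. For a fixed population, this event is determined by the reports. On it, the posterior probability that $A_I=a$ is $p_aw_a/\sum_bp_bw_b$, which lies in $[e^{-4\beta}/k,\,e^{4\beta}/k]$. Off it, the posterior probability is at most $Lp_a\le L^2/k$. Hence

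$$(1-2\beta)e^{-4\beta}\le k\sigma_a\le e^{4\beta}+2\beta L^2.$$

For $\beta$ small enough in terms of $(\epsilon,\eta)$, this gives $\eta$-ES. ∎
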